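# Counting Indices and Kinks in the KKT Conditions: Metric Regularity in Lower-$C^1$ Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Karush–Kuhn–Tucker (KKT) points of semi-infinite programs under linear perturbations of the objective and continuous perturbations of the right-hand side. For convex programs satisfying the extended Nürnberger condition (ENC), Cánovas, Hantoute, López and Parra (J. Optim. Theory Appl. 139:485–500, 2008) showed that the perturbations of the objective can be neglected, and they expressed the regularity modulus through the slopes of a distance function. We extend their theorem to uniformly lower-$C^1$ data under the Mangasarian–Fromovitz qualification, and we replace ENC by a weaker count: in every nearby KKT representation, the number of indices plus the dimension of the associated subdifferential is at least the number of variables. In this setting the count is necessary and sufficient for the KKT points to be locally independent of the cost vector. It is also necessary and sufficient for the slope formula to hold, with a finite value, at all nearby points and for all norms. Under the count, we obtain in addition an exact expression for the modulus in terms of the subdifferentials of the data at nearby points.

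**Keywords** Semi-infinite programming · KKT conditions · Lower-$C^1$ functions · Sharp minima · Modulus of metric regularity

## 1 Introduction

The subject of this paper is the regularity modulus associated with the KKT points of a parametrized semi-infinite program. We ask when this modulus can be computed by perturbing the constraints alone, and what its value is in that case. The program is

$$\mathrm P(c,b)\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ t\in T, \tag{1}$$

where $x,c\in\mathbb R^n$, $T$ is a compact metric space and $b\in C(T,\mathbb R)$. The functions $f,g_t:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $(t,x)\mapsto g_t(x)$ is continuous. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and give the parameters the norm $\max\{\|c\|,\|b\|_\infty\}$.

Let $\mathcal S(c,b)$ be the set of KKT points of (1), put $\mathcal G:=\mathcal S^{-1}$, and fix $\bar x\in\mathcal S(\bar c,\bar b)$. For convex data under the Slater condition, $\mathcal S$ is the optimal set mapping. The mapping $\mathcal G$ is *metrically regular* at $(\bar x,(\bar c,\bar b))$ if, for some $M\ge0$,

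$$d(x,\mathcal S(c,b))\le M\,d((c,b),\mathcal G(x)) \tag{2}$$

for all $(x,(c,b))$ near that point. The infimum of such $M$ is the *regularity modulus* $\operatorname{reg}\mathcal G(\bar x\mid(\bar c,\bar b))$. When $\mathcal S$ has a single-valued Lipschitz localization, this is the Lipschitz modulus of the localization (see [1]).

For convex data, ENC requires the Slater condition and the use of at least $n$ indices in every KKT representation at $\bar x$. It was introduced in [2], following the work of Nürnberger [3] on linear programs. Put

$$f_b(z):=\inf\{\|b-b'\|_\infty : z\in\mathcal S(\bar c,b')\}.$$

Building on [4] and on Ioffe's criterion [5], Cánovas, Hantoute, López and Parra [6, Theorem 5.1] proved that, for convex data under ENC,

$$\operatorname{reg}\mathcal G(\bar x\mid(\bar c,\bar b))=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)\searrow0}}\big(d_*(0_n,\widehat\partial f_b(z))\big)^{-1}=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)\searrow0}}\big(|\nabla f_b|(z)\big)^{-1}. \tag{3}$$

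Here $f_b(z)\searrow0$ means that $f_b(z)$ is positive and tends to zero. In [6] only positivity is written, since convergence to zero is automatic under ENC [6, Theorem 4.3].

Later, still for convex data under ENC, lower and upper bounds in terms of the data were given in [7], the upper one being exact for finite $T$. For linear programs, a point-based lower bound was shown in [8] to be exact when $T$ is finite or an additional hypothesis holds. Convex quadratic objectives with finitely many linear constraints were treated without ENC in [9].

Our main result, Theorem 5.1, assumes uniformly lower-$C^1$ data and the Mangasarian–Fromovitz qualification. It improves [6, Theorem 5.1] in three ways.

- **Convexity is not needed.** The class contains convex data, $C^1$ data, and compositions of convex functions with $C^1$ mappings.
- **ENC is replaced by a weaker condition, which has a converse.** The condition counts the kinks of the data together with the indices. It holds if and only if (3) is valid, with a finite value, at all nearby points and for all norms.
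- **The modulus is computed.** Under this condition it is given by a formula in the subdifferentials of $f$ and the $g_t$, in which $f_b$ does not appear.

The new condition is not necessary for metric regularity itself (see [6, Example 3.1]). It also involves points near $\bar x$, which Example 4.2 shows to be unavoidable.

The paper is organized as follows. Section 2 contains the assumptions, the new condition and some tools. Section 3 proves that the condition makes the perturbations of $c$ negligible. Section 4 characterizes it through the stability of the KKT sets of indices. Section 5 deals with the modulus.

## 2 Preliminaries

This section fixes the notation and gathers the facts used later.

### 2.1 Notation and Standing Assumptions

We write $\partial$ for the Clarke subdifferential, $|D|$ for cardinality, and $\operatorname{cone}X$ for the convex cone generated by $X$, with $\operatorname{cone}\emptyset=\{0_n\}$. Open and closed balls are denoted by $B_r(\cdot)$ and $\overline B_r(\cdot)$. In $\mathbb R^n$ they refer to the Euclidean norm $\|\cdot\|_2$. We put $\varphi:=f+\langle\bar c,\cdot\rangle$, and $g(x)$ stands for the function $t\mapsto g_t(x)$. Define

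$$T_b(x):=\{t: g_t(x)=b_t\},\qquad T^\delta:=\{t: g_t(\bar x)\ge\bar b_t-\delta\},$$

and, for a finite and possibly empty set $D\subset T$,

$$N_D(x):=\partial f(x)+\operatorname{cone}\bigcup_{t\in D}\partial g_t(x).$$

For a closed set $I\subset T$, $\mathrm P_I(c,b)$ is problem (1) with only the constraints indexed by $I$, and $\|b\|_I:=\max_{t\in I}|b_t|$. A feasible point $x$ of $\mathrm P_I(c,b)$ is a *KKT point* if $-c\in N_D(x)$ for some finite set $D\subset I$ of active indices. By Carathéodory's theorem we may take $|D|\le n$, and we then call $D$ a *KKT set*.

The following assumptions are in force throughout.

**(A1)** There are an open ball $B$ centered at $\bar x$, a constant $L>0$, and a continuous nondecreasing function $\omega$ with $\omega(0)=0$, such that each $h\in\{\varphi\}\cup\{g_t:t\in T\}$ is $L$-Lipschitz on $B$ for $\|\cdot\|_2$ and satisfies

$$h(y)\ge h(x)+\langle u,y-x\rangle-\omega(\|y-x\|_2)\|y-x\|_2\qquad(x,y\in B,\ u\in\partial h(x)). \tag{4}$$

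**(A2)** There is $e\in\mathbb R^n$ with $\langle u,e\rangle>0$ for all $u\in\partial g_t(\bar x)$ and $t\in T_{\bar b}(\bar x)$.

Assumption (A1) is a uniform version of the lower-$C^1$ property [10, 11]; see [12] for its use in semi-infinite optimization. Convex data satisfy it with $\omega=0$ (use [13, Theorem 10.6] for $L$). So do functions $g_t=\theta_t\circ H_t$, for a suitable $\omega$, when $\theta_t$ is finite and convex, $H_t$ is $C^1$, and $\theta_t$, $H_t$, $\nabla H_t$ are jointly continuous in the index and the variable. Assumption (A2) is the Mangasarian–Fromovitz qualification. For convex data it is equivalent to the Slater condition.

By (4), each $h$ is Clarke regular on $B$, with $h'(x;d)=\max_{u\in\partial h(x)}\langle u,d\rangle$. Passing to the limit in (4) shows that $(t,x)\mapsto\partial g_t(x)$ has a closed graph on $T\times B$. Hence the usual calculus applies [14, Sect. 2.3 and Theorem 2.8.2]. Sums of these functions are regular, and their subdifferentials add. A maximum over a compact index set is regular, and its subdifferential is the convex hull of those of the functions attaining it.

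By (A2), compactness and the closed graph property, there are a Euclidean unit vector $e$ and $\gamma,\delta_1>0$, with $B_{\delta_1}(\bar x)\subset B$, such that

$$\langle u,e\rangle\ge\gamma\qquad(u\in\partial g_t(x),\ t\in T^{\delta_1},\ x\in B_{\delta_1}(\bar x)). \tag{5}$$

### 2.2 The Dimensional Nürnberger Condition

Let $V_D(z)$ be the linear subspace parallel to the affine hull of $\partial f(z)+\sum_{t\in D}\partial g_t(z)$. This is the $\mathcal V$-space, in the sense of [15], of $f+\sum_{t\in D}g_t$. For $\delta>0$, put

$$\mathcal K_\delta:=\{(z,D): z\in B_\delta(\bar x),\ D\subset T^\delta,\ |D|\le n,\ N_D(z)\cap B_\delta(-\bar c)\ne\emptyset\}.$$

**Definition 2.1** The *dimensional Nürnberger condition* (DNC) holds if, for some $\delta>0$,

$$|D|+\dim V_D(z)\ge n\qquad\text{for all }(z,D)\in\mathcal K_\delta. \tag{6}$$

No linear independence is required in (6).

*Remark 2.1* Let $(z^k,D^k)\in\mathcal K_{\delta_k}$ with $\delta_k\searrow0$. By (5), the corresponding multipliers are bounded. So, along a subsequence, the elements of $D^k$ converge to those of a set $D\subset T_{\bar b}(\bar x)$ with $-\bar c\in N_D(\bar x)$. Consequently, if every KKT set at the nominal point has $n$ elements, then $|D|=n$ throughout $\mathcal K_\delta$ for small $\delta$. Thus ENC implies DNC.

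The family $\mathcal K_\delta$ describes the KKT sets of nearby problems. In one direction, let $D$ be a KKT set of $\mathrm P_I(c,b)$ at $z\in B$. The Lipschitz continuity of the $g_t$ gives

$$z\in B_\delta(\bar x),\quad c\in B_\delta(\bar c),\quad \|b-\bar b\|_I+L\|z-\bar x\|_2\le\delta\quad\Longrightarrow\quad(z,D)\in\mathcal K_\delta. \tag{7}$$

The other direction is a variant of the construction in [6, Theorem 4.3].

**Lemma 2.1** *Let $(z,D)\in\mathcal K_\delta$ with $z\in B$. Then there are $c\in B_\delta(\bar c)$ and $b\in C(T,\mathbb R)$ such that $\|b-\bar b\|_\infty\le(L+2)\delta$, $z\in\mathcal S(c,b)$ and $T_b(z)=D$.*

*Proof* Take $c\in B_\delta(\bar c)$ with $-c\in N_D(z)$, and put $\varepsilon:=(L+2)\delta$. We have $g(z)<\bar b+\varepsilon$ on $T$, and the open set $O:=\{t:g_t(z)>\bar b_t-\varepsilon\}$ contains $D$. Define

$$b_t:=\min\{\bar b_t+\varepsilon,\ g_t(z)+M\,d(t,D)\},$$

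with $b=\bar b+\varepsilon$ if $D=\emptyset$. Then $z$ is feasible and $T_b(z)=D$. On $O$ we have $|b_t-\bar b_t|\le\varepsilon$. Off $O$ we have $b_t=\bar b_t+\varepsilon$ once $M$ is large. □

### 2.3 Variational Tools

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $z$. We denote its Fréchet subdifferential by $\widehat\partial h(z)$ and its strong slope by

$$|\nabla h|(z):=\limsup_{y\to z,\ y\ne z}\frac{(h(z)-h(y))^+}{\|z-y\|}.$$

With $d_*$ the distance of the dual norm $\|\cdot\|_*$, one has $|\nabla h|(z)\le d_*(0_n,\widehat\partial h(z))$. We agree that $1/\infty=0$, that $1/0=\infty$, and that an upper limit over an empty family is $0$.

We also use an exact penalty function. Put $\Lambda:=(L+2)/\gamma$, fix $r_0>0$ with $(L+1)r_0<\delta_1$, and define

$$\psi_{I,b}(x):=\varphi(x)+\Lambda\max\Big\{0,\ \max_{t\in I}\,(g_t(x)-b_t)\Big\}.$$

**Lemma 2.2** *Let $I\subset T$ be closed, $\|b-\bar b\|_I\le r_0$ and $x\in\overline B_{r_0}(\bar x)$. Then:*

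(i) *$\psi_{I,b}$ satisfies (4) with $(1+\Lambda)\omega$ in place of $\omega$.*

(ii) *For $\|c-\bar c\|_2\le1$, $x$ is a KKT point of $\mathrm P_I(c,b)$ if and only if $\bar c-c\in\partial\psi_{I,b}(x)$.*

(iii) *If $x$ is a local minimizer of $\mathrm P_I(c,b)$, then it is a KKT point.*

*Proof* Statement (i) follows from (4) and the calculus rules. For the rest, note that $g_t(x)\ge b_t$ implies $t\in T^{\delta_1}$, so (5) applies to such $t$.

(ii) If $x$ is infeasible, every $u\in\partial\psi_{I,b}(x)$ satisfies $\langle u,e\rangle\ge\Lambda\gamma-L=2$, so neither condition holds. If $x$ is feasible, $\partial\psi_{I,b}(x)$ consists of the vectors $u_0+\sum_t\lambda_tu_t$, where $u_0\in\partial\varphi(x)$, the finite sum runs over active indices, $u_t\in\partial g_t(x)$, $\lambda_t\ge0$ and $\sum_t\lambda_t\le\Lambda$. When such a vector has norm at most one, the last inequality is automatic, since (5) gives $\gamma\sum_t\lambda_t\le L+1$.

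(iii) The point $x$ locally minimizes the maximum of $f-f(x)+\langle c,\cdot-x\rangle$ and the functions $g_t-b_t$, $t\in I$. Hence $0_n$ is a convex combination of an element of $\partial f(x)+c$ and subgradients of active constraints. By (5), the first element has positive weight. □

## 3 Negligibility of the Linear Perturbations of the Objective

Here we prove that, under DNC, the KKT point near $\bar x$ is unique and does not depend on $c$. The argument has two parts. For finitely many constraints and almost every right-hand side, DNC leaves room for only countably many nearly critical points. On the other hand, a nearly critical point which is not a sharp minimizer forces the existence of uncountably many others.

The first lemma rests on the rectifiability of the singular sets of convex and semiconvex functions [16, 17]. We include the short argument for that fact.

**Lemma 3.1** *Let $I\subset T$ be finite. For $\beta\in\mathbb R^I$, let $Z_I(\beta)$ be the set of $z\in B$ for which there is $D\subset I$ with*

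$$|D|\le n,\qquad g_t(z)=\beta_t\ \ (t\in D),\qquad |D|+\dim V_D(z)\ge n.$$

*Then $Z_I(\beta)$ is countable for almost every $\beta$.*

*Proof* By Fubini's theorem it suffices to treat a fixed $D$, with $k:=|D|\le n$. Put $\Gamma(z):=\partial\varphi(z)+\sum_{t\in D}\partial g_t(z)$ and $E:=\{z\in B:\dim\Gamma(z)\ge n-k\}$. We first show that $E$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^k$. This is obvious if $k=n$, so let $k<n$.

If $z\in E$, there is a set $J$ of $n-k$ coordinates such that the projection $\pi_J\Gamma(z)$ contains a closed ball with rational center $q$ and rational radius $\rho>0$. Let $z\ne z'$ share the same $(J,q,\rho)$, and put $\ell:=\|z'-z\|_2$. Choose $u\in\Gamma(z)$ and $u'\in\Gamma(z')$ with

$$\pi_Ju'=q,\qquad\langle\pi_Ju-q,\pi_J(z'-z)\rangle=\rho\|\pi_J(z'-z)\|_2 .$$

By (4), $\langle u-u',z'-z\rangle\le2(k+1)\omega(\ell)\ell$. Also $\|u-u'\|_2\le2(k+1)L$. Writing $\pi'$ for the projection onto the other $k$ coordinates, we obtain

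$$\rho\ell\le\big(\rho+2(k+1)L\big)\|\pi'(z'-z)\|_2+2(k+1)\omega(\ell)\ell .$$

For small $\ell$ the last term is at most $\rho\ell/2$. Thus, on sets of small diameter, the points sharing $(J,q,\rho)$ are a Lipschitz function of their projections $\pi'z$. This gives the covering.

If $k=0$, it follows that $E$ is countable. Otherwise, let $\xi:A\to B$ be one of the Lipschitz maps of the covering, with $A\subset\mathbb R^k$ bounded. Extend $(g_t\circ\xi)_{t\in D}$ to a Lipschitz map $\Phi:\mathbb R^k\to\mathbb R^k$. For a ball $A'\supset A$, the area formula [18, Sect. 3.3] gives

$$\int_{\mathbb R^k}|A'\cap\Phi^{-1}(\beta)|\,d\beta=\int_{A'}|\det\nabla\Phi|<\infty .$$

So almost every $\beta$ has finitely many preimages in $A$. A countable union completes the proof. □

**Lemma 3.2** *Let $\psi$ be Lipschitz on a neighborhood of a closed ball $C$, and let $z\in\operatorname{int}C$ and $\alpha>0$. Assume that, for all $x,y\in C$ and $u\in\partial\psi(x)$,*

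$$\psi(y)\ge\psi(x)+\langle u,y-x\rangle-\alpha\|y-x\|_2, \tag{8}$$

$$\psi(y)\ge\psi(z)-2\alpha\|y-z\|_2. \tag{9}$$

*If only countably many points of $C$ have a subgradient of Euclidean norm at most $30\alpha$, then $\psi(y)\ge\psi(z)+2\alpha\|y-z\|_2$ for all $y\in C$.*

*Proof* Suppose that the conclusion fails at $y=z+\ell v$, where $\ell>0$ and $\|v\|_2=1$. Apply (8) from the point $z+\theta\ell v$ to both $z$ and $y$, for $\theta\in[0,1]$, and average. This yields

$$\psi(z+\theta\ell v)\le(1-\theta)\psi(z)+\theta\psi(y)+2\alpha\theta(1-\theta)\ell .$$

Hence

$$\psi(z+sv)\le\psi(z)+4\alpha s\qquad(0\le s\le\ell). \tag{10}$$

Take $s\in(0,\ell/2)$ with $\overline B_{2s}(z)\subset\operatorname{int}C$, and put $p:=z+sv$. Let $x^s$ minimize $\psi+8\alpha\|\cdot-p\|_2$ over $\{x\in C:\langle v,x-z\rangle=s\}$. Comparing $x^s$ with $p$ and using (9) and (10), we get

$$-2\alpha\big(s+\|x^s-p\|_2\big)+8\alpha\|x^s-p\|_2\le4\alpha s .$$

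Thus $\|x^s-p\|_2\le s$, and $x^s\in\operatorname{int}C$. The optimality condition on the hyperplane provides $u=\mu v+w\in\partial\psi(x^s)$ with $w\perp v$ and $\|w\|_2\le8\alpha$.

Now apply (8) from $x^s$ to the two points $q=p\pm sv$. We have $\|q-x^s\|_2\le2s$. Moreover, $\psi(q)\le\psi(z)+8\alpha s$ by (10), and $\psi(x^s)\ge\psi(z)-4\alpha s$ by (9). Therefore

$$\pm\mu s\le\psi(q)-\psi(x^s)+8\alpha s+2\alpha s\le22\alpha s,$$

so that $\|u\|_2\le30\alpha$. Different values of $s$ give different points $x^s$, which contradicts countability. □

From now on, $D_0$ is a fixed KKT set of $\mathrm P(\bar c,\bar b)$ at $\bar x$.

**Proposition 3.1** *Assume DNC. Then there are $\alpha,r,\eta>0$ with the following property. For every closed set $I$ with $D_0\subset I\subset T$, and every $b\in C(I,\mathbb R)$ with $\|b-\bar b\|_I<\eta$, there is $x_I(b)\in B_r(\bar x)$ such that:*

(i) *$\psi_{I,b}(y)\ge\psi_{I,b}(x_I(b))+2\alpha\|y-x_I(b)\|_2$ for all $y\in\overline B_r(\bar x)$.*

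(ii) *For every $c\in B_\alpha(\bar c)$, $x_I(b)$ is the unique KKT point of $\mathrm P_I(c,b)$ in $B_r(\bar x)$.*

(iii) *$x_I(\bar b)=\bar x$ and $\|x_I(b)-x_I(b')\|_2\le\frac{\Lambda}{2\alpha}\|b-b'\|_I$.*

*Proof* Let (6) hold for $\delta_0$. Choose positive numbers $\alpha$, $r$ and $\eta$, in this order, so that

$$30\alpha<\min\{1,\delta_0\},\qquad r<\min\Big\{r_0,\delta_0,\frac{\delta_0}{2L}\Big\},\qquad(1+\Lambda)\omega(2r)\le\alpha,$$

$$\eta\le\min\Big\{r_0,\frac{\delta_0}2,\frac{\alpha r}{4\Lambda}\Big\}.$$

By Lemma 2.2(i), every $\psi_{I,b}$ satisfies (8) on $C:=\overline B_r(\bar x)$.

*Step 1* Suppose that $I$ is finite and $Z_I(b)$ is countable. Since $I\supset D_0$, Lemma 2.2(ii) gives $0_n\in\partial\psi_{I,\bar b}(\bar x)$. So $\psi_{I,\bar b}\ge\psi_{I,\bar b}(\bar x)-\alpha\|\cdot-\bar x\|_2$ on $C$.

Let $z$ minimize $\psi_{I,b}+2\alpha\|\cdot-\bar x\|_2$ on $C$. Since $|\psi_{I,b}-\psi_{I,\bar b}|\le\Lambda\eta$, comparison with $\bar x$ gives $\alpha\|z-\bar x\|_2\le2\Lambda\eta$. Hence $z\in\overline B_{r/2}(\bar x)$. By the triangle inequality, $\psi_{I,b}$ satisfies (9).

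Suppose that $x\in C$ has a subgradient $w$ with $\|w\|_2\le30\alpha$. By Lemma 2.2(ii), $x$ is a KKT point of $\mathrm P_I(\bar c-w,b)$, with some KKT set $D$. By (7), $(x,D)\in\mathcal K_{\delta_0}$, and then (6) gives $x\in Z_I(b)$. Thus Lemma 3.2 applies and proves (i) with $x_I(b)=z$.

*Step 2* Let $I$ and $b$ be arbitrary. Take finite sets $I_k$ with $D_0\subset I_k\subset I$, each forming a $1/k$-net of $I$. By Lemma 3.1 there are $\beta^k\in\mathbb R^{I_k}$ such that $Z_{I_k}(\beta^k)$ is countable, $\|\beta^k-\bar b\|_{I_k}<\eta$ and $\|\beta^k-b\|_{I_k}\to0$. Then $\psi_{I_k,\beta^k}\to\psi_{I,b}$ uniformly on $C$. Any cluster point of the sequence $x_{I_k}(\beta^k)\in\overline B_{r/2}(\bar x)$ satisfies (i).

*Step 3* By (i), $\overline B_{2\alpha}(0_n)\subset\partial\psi_{I,b}(x_I(b))$. So $x_I(b)$ is a KKT point for every $c\in B_\alpha(\bar c)$. If $y\in B_r(\bar x)$ is another one, then Lemma 2.2(ii) and (8) give

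$$\psi_{I,b}(x_I(b))\ge\psi_{I,b}(y)-(\|c-\bar c\|_2+\alpha)\|y-x_I(b)\|_2,$$

which contradicts (i). This proves (ii), and also $x_I(\bar b)=\bar x$. Finally, add the inequalities (i) for $b$ and $b'$, each evaluated at the other point. This gives $4\alpha\|x_I(b)-x_I(b')\|_2\le2\Lambda\|b-b'\|_I$. □

We write $x(b):=x_T(b)$. The next example shows that (A1) cannot be weakened to Lipschitz continuity.

*Example 3.1* Let $n=1$, $\bar x=\bar c=0$ and $f(x)=d(x,\{0,1,\frac12,\frac13,\dots\})$, with no active constraints. Each $\partial f(z)$ is $\{1\}$, $\{-1\}$ or $[-1,1]$, so (6) holds for $\delta<1$. However, every neighborhood of $\bar x$ contains infinitely many KKT points.

## 4 Stability of the KKT Sets of Indices

We now show that DNC is exactly what makes the KKT sets of indices insensitive to $c$. A feasible point $z$ is a *sharp local minimizer* if the objective exceeds its value at $z$ by at least a positive multiple of $\|y-z\|_2$ at all nearby feasible points $y$. For a single function, the link between sharpness and invariance under linear perturbations is classical (see [19] and, recently, [20]). The point of the next theorem is that both properties, required for all nearby parameters, follow from a count.

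**Theorem 4.1** *Under (A1) and (A2), the following conditions are equivalent:*

(i) *DNC holds.*

(ii) *There are neighborhoods $U$ of $\bar x$ and $W$ of $(\bar c,\bar b)$ such that $\mathcal S(c,b)\cap U=\mathcal S(\bar c,b)\cap U$ for all $(c,b)\in W$.*

(iii) *There are $\alpha,\delta>0$ such that $B_\alpha(-\bar c)\subset N_D(z)$ for all $(z,D)\in\mathcal K_\delta$.*

(iv) *For every $(z,(c,b))\in\operatorname{gph}\mathcal G$ close enough to $(\bar x,(\bar c,\bar b))$, $z$ is a sharp local minimizer of $\mathrm P(c,b)$.*

*Proof* Pick $u_0\in\partial f(z)$ and $u_t\in\partial g_t(z)$ for $t\in D$. Then $N_D(z)\subset u_0+V_D(z)+\operatorname{span}\{u_t:t\in D\}$, and so

$$\operatorname{int}N_D(z)\ne\emptyset\quad\Longrightarrow\quad|D|+\dim V_D(z)\ge n. \tag{11}$$

This proves (iii)⇒(i). Proposition 3.1 gives (i)⇒(ii). It also gives (i)⇒(iv), because $\psi_{T,b}=\varphi$ on the feasible set.

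For the remaining implications, let $(z,D)\in\mathcal K_\delta$ with $\delta$ small, and take $(c,b)$ from Lemma 2.1. Since $T_b(z)=D$, we have $z\in\mathcal S(c',b)$ if and only if $-c'\in N_D(z)$.

Under (ii), $z\in\mathcal S(c',b)$ for all $c'$ in a fixed ball around $\bar c$, which is (iii).

Under (iv), $z$ remains a local minimizer of $\mathrm P(c',b)$ for all $c'$ near $c$. By Lemma 2.2(iii), $-c\in\operatorname{int}N_D(z)$, and (11) gives (i). □

*Example 4.1* Consider the problem of [6, Example 4.1]:

$$f=0,\quad g_1=|x_1|-x_2,\quad g_2=-x_1,\quad\bar c=(\tfrac12,1),\quad\bar b=\bar x=0_2 .$$

ENC fails, since $\{1\}$ is a KKT set at $\bar x$. For small $\delta$, the pairs in $\mathcal K_\delta$ are of two kinds. Either $z_1=0$ and $1\in D$, in which case $\dim V_D(z)=1$, or $z_1>0$ and $D=\{1,2\}$. Hence DNC holds. Note that $f_b(z)=+\infty$ whenever $z_1<0$. So the lower semicontinuity established under ENC in [6, Theorem 4.3] is not available under DNC.

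*Example 4.2* Minimize $x_2$ subject to a single constraint $g(x)\le b$, with $\bar b=0$ and $\bar x=0_2$. The convex functions

$$g=|x_1|-x_2\qquad\text{and}\qquad g=\max\{|x_1|,x_2^2\}-x_2$$

have the same subdifferential at $\bar x$. DNC holds for the first. It fails for the second, whose optimal set is a nontrivial segment for all small $b\ne0$. Thus no condition on the subdifferentials at $\bar x$ alone is equivalent to those of Theorem 4.1.

## 5 Regularity Modulus of $\mathcal G$

Under DNC, Proposition 3.1 identifies the regularity modulus with

$$\operatorname{lip}x(\bar b):=\limsup_{b,b'\to\bar b,\ b\ne b'}\frac{\|x(b)-x(b')\|}{\|b-b'\|_\infty}.$$

We compute this number in two ways. The first lemma is a version of the slope criterion of [5] which does not require $f_b$ to be finite near $\bar x$.

**Lemma 5.1** *Let $U$ be an open neighborhood of $\bar x$. Assume that $\mathcal S(\bar c,b)\cap U=\{x(b)\}$ for $b$ near $\bar b$, where $x(\cdot)$ is Lipschitz. Then both upper limits in (3) equal $\operatorname{lip}x(\bar b)$.*

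*Proof* Fix $M>\operatorname{lip}x(\bar b)$. Choose $\rho>0$ so that the hypothesis holds on $B_{2\rho}(\bar b)$ with Lipschitz constant $M$.

*Step 1* Let $b\in B_\rho(\bar b)$, $z\in U$ and $0\le s<\rho$, and put $b^{z,s}:=\max\{b-s,g(z)\}$. We claim that

$$f_b(z)\le s\iff g(z)\le b+s\ \text{ and }\ z=x(b^{z,s}). \tag{12}$$

The right-hand side implies $\|b^{z,s}-b\|_\infty\le s$, and hence the left-hand side. Conversely, let $f_b(z)\le s<s'<\rho$. There is $b'$ with $z\in\mathcal S(\bar c,b')$ and $\|b'-b\|_\infty<s'$. Then $g(z)\le b^{z,s'}\le b'\le b+s'$. Lowering $b'$ to $b^{z,s'}$ keeps $z$ feasible and keeps its active indices active, so $z=x(b^{z,s'})$. Letting $s'\searrow s$ proves (12).

It follows from (12) that $\min\{f_b,\rho\}$ is lower semicontinuous on $U$ and vanishes there only at $x(b)$.

*Step 2* Let $0<s:=f_b(z)<\rho$. For $\theta\in(0,1)$, put $z^\theta:=x((1-\theta)b^{z,s}+\theta b)$. By (12), $\|z^\theta-z\|\le M\theta s$ and $f_b(z^\theta)\le(1-\theta)s$. Letting $\theta\searrow0$ gives

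$$d_*(0_n,\widehat\partial f_b(z))\ge|\nabla f_b|(z)\ge1/M .$$

Hence the first upper limit in (3) is at most the second, and the second is at most $\operatorname{lip}x(\bar b)$.

*Step 3* Let $0<M'<\operatorname{lip}x(\bar b)$. There are $b,b'$ arbitrarily close to $\bar b$ such that

$$R:=\|x(b')-x(b)\|>M'\|b'-b\|_\infty .$$

Put $z':=x(b')$. We may assume that $R<M'\rho$ and $C:=\{y:\|y-z'\|\le R\}\subset U$. Choose $\varepsilon>0$ with $M'\|b'-b\|_\infty+2\varepsilon<R$. By mollification, choose a $C^1$ function $h$ within $\varepsilon$ of $\|\cdot-z'\|$, with $\|\nabla h\|_*\le1$.

Let $z$ minimize $M'\min\{f_b,\rho\}+h$ on $C$. Comparison with $z'$ gives

$$M'\min\{f_b(z),\rho\}+\|z-z'\|<R .$$

Thus $z\in\operatorname{int}C$, $z\ne x(b)$ and $0<f_b(z)<R/M'<\rho$. So $z$ is a local minimizer of $M'f_b+h$, and $-\nabla h(z)/M'\in\widehat\partial f_b(z)$. Since $R\to0$ as $b,b'\to\bar b$, the first upper limit in (3) is at least $M'$. □

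The second computation uses the quantities

$$\kappa(z,D):=\sup\big\{\|d\|: d\perp V_D(z),\ |\langle u,d\rangle|\le1\text{ for all }u\in\partial g_t(z),\ t\in D\big\},$$

$$\overline\kappa:=\lim_{\delta\searrow0}\ \sup_{(z,D)\in\mathcal K_\delta}\kappa(z,D).$$

**Lemma 5.2** *Under DNC, $\operatorname{lip}x(\bar b)=\overline\kappa$.*

*Proof* *Upper estimate.* Fix $\delta>0$ and put $\kappa_\delta:=\sup_{\mathcal K_\delta}\kappa$. By Proposition 3.1(iii) and (7), there is $\eta'\in(0,\eta)$ with the following property. If $I\supset D_0$ is finite, $\|\beta-\bar b\|_I<\eta'$, and $D$ is a KKT set of $\mathrm P_I(\bar c,\beta)$ at $z:=x_I(\beta)$, then $(z,D)\in\mathcal K_\delta$.

By Rademacher's theorem, both $x_I$ and $f\circ x_I$ are differentiable at almost every such $\beta$. At such a point, let $\|h\|_I\le1$ and $d:=\nabla x_I(\beta)h$. For $t\in D$ and small $s\ge0$ we have

$$g_t(x_I(\beta\pm sh))\le\beta_t\pm sh_t,$$

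with equality at $s=0$. Hence $g_t'(z;\pm d)\le\pm h_t$, which means that $\langle u,d\rangle=h_t$ for all $u\in\partial g_t(z)$. The differentiability of $f\circ x_I$ gives $f'(z;d)=-f'(z;-d)$, so $\langle\cdot,d\rangle$ is constant on $\partial f(z)$.

Thus $d\perp V_D(z)$ and $\|d\|\le\kappa(z,D)\le\kappa_\delta$. As $x_I$ is Lipschitz, it is therefore $\kappa_\delta$-Lipschitz on the cube $\|\beta-\bar b\|_I<\eta'$.

Now let $b^1,b^2\in B_{\eta'}(\bar b)$. Let $D_i$ be a KKT set of $\mathrm P(\bar c,b^i)$ at $x(b^i)$, and put $I:=D_0\cup D_1\cup D_2$. Proposition 3.1(ii) gives $x(b^i)=x_I(b^i)$. Hence $\|x(b^1)-x(b^2)\|\le\kappa_\delta\|b^1-b^2\|_\infty$, and so $\operatorname{lip}x(\bar b)\le\overline\kappa$.

*Lower estimate.* Let $M>\operatorname{lip}x(\bar b)$, and let $(z,D)\in\mathcal K_\delta$ with $\delta$ small. By Lemma 2.1 and Proposition 3.1(ii), there is $b$ such that $z=x(b)$, $T_b(z)=D$, and $x(\cdot)$ is $M$-Lipschitz around $b$. In particular,

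$$0_n=u_0+\sum_{t\in D}\lambda_tu_t$$

for some $u_0\in\partial\varphi(z)$, $u_t\in\partial g_t(z)$ and $\lambda_t\ge0$.

Let $d$ be admissible in the definition of $\kappa(z,D)$. For small $s>0$, put

$$y^s:=z+sd,\qquad b^s:=\max\{b-s,g(y^s)\},\qquad x^s:=x(b^s).$$

The rule for maxima and $T_b(z)=D$ give $\max_{t\in T}(g_t(y^s)-b_t)\le s+o(s)$. Hence $\|b^s-b\|_\infty\le s+o(s)$, and

$$\|x^s-z\|\le Ms+o(s). \tag{13}$$

For $t\in D$ we have $g_t'(z;d)\ge-1$, and therefore $g_t(x^s)\le b^s_t=g_t(y^s)+o(s)$.

Put $\mathcal L:=\varphi+\sum_{t\in D}\lambda_tg_t$. By (4) and (13), $\mathcal L(x^s)\ge\mathcal L(z)-o(s)$. Since $d\perp V_D(z)$, we have $\mathcal L'(z;d)=\langle u_0+\sum_t\lambda_tu_t,d\rangle=0$, so $\mathcal L(y^s)=\mathcal L(z)+o(s)$. Both $y^s$ and $x^s$ are feasible for $b^s$. Proposition 3.1(i) now gives

$$2\alpha\|y^s-x^s\|_2\le\varphi(y^s)-\varphi(x^s)\le\mathcal L(y^s)-\mathcal L(x^s)+o(s)\le o(s).$$

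Together with (13), this yields $\|d\|\le M$. Thus $\overline\kappa\le M$. □

We can now prove the main result.

**Theorem 5.1** *Under (A1) and (A2), the following conditions are equivalent:*

(i) *DNC holds.*

(ii) *$\overline\kappa<\infty$.*

(iii) *There is a neighborhood $\mathcal O$ of $(\bar x,(\bar c,\bar b))$ such that, at every point of $\mathcal O\cap\operatorname{gph}\mathcal G$ and for every norm on $\mathbb R^n$, $\mathcal G$ is metrically regular and (3) holds with that point as the nominal one.*

*When these conditions hold, both upper limits in (3) equal*

$$\operatorname{reg}\mathcal G(\bar x\mid(\bar c,\bar b))=\lim_{\delta\searrow0}\ \sup_{(z,D)\in\mathcal K_\delta}\kappa(z,D). \tag{14}$$

*Proof* Assume (i). By Proposition 3.1, $(c,b)\mapsto x(b)$ is a single-valued Lipschitz localization of $\mathcal S$ at every point of $\operatorname{gph}\mathcal G$ in $\mathcal O:=B_r(\bar x)\times B_\alpha(\bar c)\times B_\eta(\bar b)$. Lemma 5.1, applied at each such point, gives (iii). Lemma 5.2 gives (14) and (ii).

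(ii)⇒(i). Pick $u_t\in\partial g_t(z)$ for $t\in D$. If $\kappa(z,D)<\infty$, the linear map $d\mapsto(\langle u_t,d\rangle)_{t\in D}$ is injective on $V_D(z)^\perp$. Hence $n-\dim V_D(z)\le|D|$.

(iii)⇒(i). Shrinking $\mathcal O$, we may assume that it is open and that Lemma 2.2(ii) applies on it. Then, for each fixed $b$, the graph of $\mathcal S(\cdot,b)$ is relatively closed in the corresponding section of $\mathcal O$.

Let $(z,(c,b))\in\mathcal O\cap\operatorname{gph}\mathcal G$. Replacing $\|\cdot\|$ by $\theta\|\cdot\|$ multiplies the last member of (3) by $\theta$. So the modulus in the new norm tends to zero with $\theta$. On the other hand, the ratio $d(z,\mathcal S(c',b))/\|c'-c\|$ does not depend on $\theta$, and by (2) its upper limit as $c'\to c$ is at most that modulus. Therefore, at every point of $\mathcal O\cap\operatorname{gph}\mathcal G$,

$$d(z,\mathcal S(c',b))=o(\|c'-c\|)\qquad\text{as }c'\to c. \tag{15}$$

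Now let $(z,D)\in\mathcal K_\delta$ with $\delta$ small, and take $(c,b)$ from Lemma 2.1. Choose $\rho>0$ with $\overline B_\rho(z)\times\overline B_\rho(c)\times\{b\}\subset\mathcal O$. Fix $c'\in B_\rho(c)$ and $\varepsilon\in(0,\rho)$. The set

$$\{s\in[0,1]:\mathcal S(c+s(c'-c),b)\cap\overline B_{\varepsilon s}(z)\ne\emptyset\}$$

is closed and contains $0$. By (15), its maximum cannot be less than $1$. Letting $\varepsilon\searrow0$, we get $z\in\mathcal S(c',b)$. Since $T_b(z)=D$, this shows that $B_\rho(-c)\subset N_D(z)$, and (11) gives DNC. □

In two cases the theorem takes a simpler form.

**Corollary 5.1** *Let $f$ and each $g_t$ be maxima of finitely many affine functions, and assume the Slater condition. Then $\mathcal G$ is metrically regular at $(\bar x,(\bar c,\bar b))$ if and only if DNC holds. Hence (14) is valid with no further hypothesis, both sides being possibly infinite.*

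*Proof* By Theorem 5.1, only the necessity of DNC needs proof. For convex programs, metric regularity implies that the optimal set is a singleton for all parameters near $(\bar c,\bar b)$ [2, Lemma 5].

Suppose that $(z,D)\in\mathcal K_\delta$ violates (6), with $\delta$ small, and take $(c,b)$ from Lemma 2.1. The sets $\partial f(z)+c$ and $\partial g_t(z)$, $t\in D$, lie in a subspace of dimension at most $|D|+\dim V_D(z)<n$. Let $d\ne0_n$ be orthogonal to it. By piecewise linearity, the objective and the $g_t$, $t\in D$, take the same values at $z$ and $z+sd$ for small $s>0$. Both points then solve $\mathrm P(c,\max\{b,g(z+sd)\})$, a contradiction. □

**Corollary 5.2** *Let $f$ and the $g_t$ be $C^1$, not necessarily convex, with $(t,x)\mapsto\nabla g_t(x)$ continuous, and assume (A2). Then DNC holds if and only if every KKT set $D$ at the nominal point has $n$ elements. In that case*

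$$\operatorname{reg}\mathcal G(\bar x\mid(\bar c,\bar b))=\max_D\|A_D^{-1}\|,$$

*where $D$ runs over these sets, $A_D$ has rows $\nabla g_t(\bar x)$, $t\in D$, and the operator norm is taken from $\|\cdot\|_\infty$ to $\|\cdot\|$.*

*Proof* Here $V_D(z)=\{0_n\}$, so the equivalence follows from Remark 2.1. Each $A_D$ is invertible, since otherwise Carathéodory's theorem would produce a smaller KKT set. Moreover, $(\bar x,D)\in\mathcal K_\delta$ for all $\delta$, and $\kappa(\bar x,D)=\|A_D^{-1}\|$.

Conversely, take $(z^k,D^k)\in\mathcal K_{1/k}$ with $\kappa(z^k,D^k)\to\overline\kappa$. By Remark 2.1, a subsequence converges to some $(\bar x,D)$, where $D$ is a KKT set. Continuity of matrix inversion gives $\overline\kappa=\|A_D^{-1}\|$. □

For linear data this is the expression of [8], with no additional hypothesis on the index set.

*Example 5.1* Give $\mathbb R^2$ the Euclidean norm. In Example 4.1, $\kappa(z,D)=1$ when $z_1=0$. When $z_1>0$,

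$$\kappa(z,D)=\max\{\|d\|_2:|d_1-d_2|\le1,\ |d_1|\le1\}=\sqrt5 .$$

So the modulus is $\sqrt5$.

For a nonconvex instance, let $p(s):=s+|s|^{3/2}$ and minimize $x_2$ subject to

$$|x_1-p(x_2)|-x_2\le b,$$

with $\bar b=0$ and $\bar x=0_2$. Assumption (A1) holds, and so does (A2), with $e=(-1,-1)$. For small $\delta$, every pair in $\mathcal K_\delta$ has $z_1=p(z_2)$, $|D|=1$ and $V_D(z)^\perp=\mathbb R\,(p'(z_2),1)$. Thus DNC holds, although there is only one constraint. Since $\kappa(z,D)=(1+p'(z_2)^2)^{1/2}$, the modulus is $\sqrt2$.

*Remark 5.1* For convex data under ENC, Remark 2.1 and Theorem 5.1 recover [6, Theorem 5.1]. In that setting (14) is exact for every compact $T$, whereas the upper bound of [7] was shown to be exact for finite $T$.

In Theorem 5.1(iii), it is not enough to require (3) at the nominal point alone. For $f(x)=|x|^{3/2}$ on $\mathbb R$, with $\bar x=\bar c=0$ and no active constraints, all members of (3) vanish there, while DNC fails.
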